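# EXACT CONVERGENCE ORDERS OF SECANT METHODS FOR ANALYTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the chord (secant) method, with an analytic divided difference, near a nonsingular zero of a real analytic system of $n$ equations. We prove that, unless it terminates from all nearby starting pairs, it has the same exact r-order $\rho$ for almost all of them, and that $\rho$ is an algebraic integer of degree at most $2n$. Each component that does not terminate also has an exact order almost everywhere. The residuals characterize convergence of the inexact method with r-order at least $p>1$ precisely when $p\le\rho$. These results follow from theorems on arbitrary analytic iterations near an attracting fixed point.

## 1. INTRODUCTION

A zero $x^*$ of $F:\mathbb R^n\to\mathbb R^n$ can be approximated without derivatives by the chord method

$$x_{k+1}=x_k-[x_{k-1},x_k;F]^{-1}F(x_k),\tag{1.1}$$

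where the matrix $[x,y;F]$ satisfies $[x,y;F](y-x)=F(y)-F(x)$ and $[x,x;F]=F'(x)$. The usual choice is

$$[x,y;F]_{i,j}=\frac{F_i(y_1,\dots,y_j,x_{j+1},\dots,x_n)-F_i(y_1,\dots,y_{j-1},x_j,\dots,x_n)}{y_j-x_j}.\tag{1.2}$$

Solving the linear systems up to a residual gives the inexact chord method

$$[x_{k-1},x_k;F](x_{k+1}-x_k)=-F(x_k)+r_k.\tag{1.3}$$

Cătinaş [3] adapted to (1.3) the theory of inexact Newton methods [6], and related convergence of order $\frac{1+\sqrt5}2$ to the decay of $r_k$. He also warned that one component may converge much faster than the others, which makes the quotients (1.2) unsafe.

The golden ratio is only a lower bound for the order. We ask whether, on a *given* system, the method and its components have definite orders at all, which numbers can occur, and how small the residuals must be to preserve the order.

**Definition 1.1.** [4], [6] *A sequence $a_k\to0$ has r-order at least $p>1$ if $\limsup\|a_k\|^{1/p^k}<1$. It has exact r-order $\rho$ if $a_k\neq0$ for large $k$ and*

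$$\lim_{k\to\infty}\big|\log\|a_k\|\big|^{1/k}=\rho .$$

Here "exact" refers only to the existence of this limit. For the chord method we assume:

- C1) $F$ is real analytic near $x^*$ and $F(x^*)=0$;
- C2) $F'(x^*)$ is invertible;
- C3) $[x,y;F]$ is real analytic near $(x^*,x^*)$.

The matrix (1.2) satisfies C3) once its removable singularities are filled in. We make no genericity assumption on $F$.

Most of the work concerns a general iteration $z_{k+1}=f(z_k)$ under the condition

- A) $f$ is real analytic near $0\in\mathbb R^N$, $f(0)=0$, and $f'(0)$ has spectral radius less than one.

This covers the chord method, with $N=2n$, and Newton's method, with $N=n$. Let $\varphi$ be analytic with $\varphi(0)=0$, and suppose that no $\varphi\circ f^k$ vanishes identically. We show that $\varphi(z_k)$ has the same exact r-order for almost every $z_0$ near $0$, and that this order is determined by orders of vanishing of Taylor series (Theorem 3.1). As $\varphi$ varies, only finitely many orders occur. They are algebraic integers whose degrees add up to at most $N$ (Theorem 4.4). Section 5 applies these results to (1.1) and (1.3).

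For one equation, the order of the secant method at a simple zero was determined by Raydan [17]; see also [18], and [10] for the method as a dynamical system. For systems, the classical theory [15] gives lower bounds, and identifies the order under nondegeneracy conditions.

The closest earlier results come from complex dynamics. Hubbard and Papadopol [12] treat maps with a nondegenerate homogeneous leading term. For dominant superattracting germs in dimension $N=2$, Favre and Jonsson [9] proved that the order of vanishing of $f^k$ grows like the powers of a quadratic integer, and that this number governs almost every orbit; see also [11]. In that dimension their description of $\|z_k\|$ is finer than ours. We know of no corresponding result for general germs with $N\ge3$, which is the case needed for the chord method on systems.

Section 4 follows their idea of finding the order as an eigenvalue of a valuation, used also in [5] for polynomial maps under a spectral gap condition. Section 2 uses the record times of Pliss [16], together with a combination of recurrence and the Noetherian property of a kind familiar from the study of multiplicities along orbits [7].

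## 2. LOCAL CONVERGENCE TO INVARIANT SETS

In Sections 2–4, $f$ satisfies A) and is extended holomorphically. Fix a Hermitian norm $|\cdot|$ on $\mathbb C^N$ and an open ball $B_0$ about $0$ on which $f$ has Lipschitz constant $q<1$.

Let $\mathcal O$ be the ring of holomorphic germs at $0$, let $\mathfrak m$ be its maximal ideal, and let $\operatorname{ord}$ be the order of vanishing at $0$. Germs $V$ of analytic sets always contain $0$, and $I(V)$ denotes the ideal of $V$. For $\varphi\in\mathfrak m$ and a ball $B\subset B_0$ about $0$, put

$$d_k(\varphi)=\operatorname{ord}(\varphi\circ f^k),\qquad M_k(\varphi,B)=-\log\sup_B|\varphi\circ f^k|.$$

The second quantity is defined for large $k$. Both are nondecreasing in $k$. The aim of this section is an upper bound for $M_k$.

**Lemma 2.1.** [8], [14]

1) *If $V$ is the zero set of $\psi_1,\dots,\psi_s\in\mathfrak m$, then $\operatorname{dist}(y,V)^\kappa\le\max_i|\psi_i(y)|$ near $0$, for some $\kappa$.*
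2) *Let $\theta:(0,1]\to(0,\infty)$ be definable by a first-order formula in polynomials and real analytic functions restricted to compact boxes. Then $\theta(t)>t^a$ for some $a$ and all small $t$.*

Let $D_t$ denote the open ball of radius $t$ about $0$ in $\mathbb C^j$.

**Lemma 2.2.** *The following hold with a constant $C$ depending only on $j$, for $h$ holomorphic with $|h|\le1$.*

1) *If $h$ is defined on $D_8$, then $\int_{D_3}\log(1/|h|)\le C\log(1/\sup_{D_2}|h|)$.*
2) *If this integral is at most $S$, where $S\ge1$, then $|h|\ge e^{-CS}$ on the ball of radius $1/(CS)$ about $\xi$, for all $\xi$ in a subset of $D_1$ of at least half its measure.*
3) *If $h$ is defined on the polydisc of radius $2$, then $\int_{[-1,1]^j}\log(1/|h|)\le C\log(1/|h(\zeta)|)$ for every $\zeta$ in the unit polydisc.*

*Proof.* For 1), apply the submean inequality for $\log|h|$ on the ball of radius $5$ about a point of $\overline D_2$ where the supremum is attained.

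For 2), integration against a cutoff function shows that the measure $\Delta\log|h|$ has mass $O(S)$ on $D_2$. By Lelong's inequality it has mass at least $ct^{2j-2}$ on a ball of radius $t$ about a zero of $h$. Taking a maximal $2t$-separated set of zeros, we see that the points of $D_1$ within distance $t<1/4$ of a zero have measure $O(St^2)$.

Let $t$ be a small multiple of $1/S$. By this estimate and Markov's inequality, at least half of $D_1$ consists of points $\xi$ such that $h$ has no zero within distance $t$ of $\xi$ and $\log(1/|h(\xi)|)=O(S)$. Harnack's inequality for $\log(1/|h|)$ gives the assertion.

For 3) with $j=1$, write $\log(1/|h|)$ as a Green potential plus a nonnegative harmonic function. Harnack's inequality handles the harmonic part. The Green function satisfies $\int_{-1}^1G(x,w)\,dx\le CG(\zeta,w)$: for $|w|\le3/2$ the left side is bounded above and $G(\zeta,w)$ is bounded below, and for the other $w$ Harnack's inequality applies. The general case follows by treating one variable at a time. □

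**Definition 2.3.** *Let $\lambda\ge1$. An analytic germ $V$ is $\lambda$-attracting if there are $l\ge1$ and $\mu>\lambda$ such that, near $0$,*

$$\operatorname{dist}(f^l(y),V)\le\operatorname{dist}(y,V)^{\mu^l}.\tag{2.1}$$

*An irreducible germ $W$ is stable if $\psi\circ f\in I(W)$ is equivalent to $\psi\in I(W)$.*

Inequality (2.1) passes to all multiples of $l$, so a fixed factor lost in the exponent does not matter. By Lemma 2.1, the distance in the definition may therefore be replaced by $\max_i|\psi_i|$, for any functions defining $V$. Also, $V$ is $\lambda$-attracting for $f$ if and only if it is $\lambda^m$-attracting for $f^m$.

**Lemma 2.4.** *There is a smallest $\lambda$-attracting germ $V_\lambda$. Its irreducible components are stable for some iterate of $f$.*

*Proof.* The whole space is $\lambda$-attracting. Joining two lists of defining functions shows that the intersection of two $\lambda$-attracting germs is $\lambda$-attracting. Since $\mathcal O$ is Noetherian, there is a smallest one, $V$. Composing its defining functions with $f$ shows that $f^{-1}(V)$ is $\lambda$-attracting, so $f(V)\subset V$.

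Suppose $\psi\circ f\in I(V)$, and let $V'=V\cap\{\psi=0\}$. Then $f(V)\subset V'\subset V$, so for arbitrarily large $l$,

$$\operatorname{dist}(f^{l+1}(y),V')\le\operatorname{dist}(f^l(y),V)\le\operatorname{dist}(y,V')^{\mu^l}.$$

Hence $V'$ is $\lambda$-attracting, and $\psi\in I(V)$.

It follows that $I(V)$ is the intersection of the primes $\{\psi:\psi\circ f\in\mathfrak p\}$, where $\mathfrak p$ runs over the minimal primes of $I(V)$. Every minimal prime must occur among them. So the minimal primes are permuted, and an iterate of $f$ fixes each one. □

The next two lemmas trace a small perturbation of an orbit on $W$ back to a perturbation of its starting point.

**Lemma 2.5.** *Let $W$ be a stable irreducible component of a germ $V$, and suppose that $f$ and $f^2$ have the same generic rank on $W$. Let $\varphi\in\mathfrak m\setminus I(W)$. There is a multiple $J\notin I(W)$ of $\varphi$ such that, for $z\in W$ near $0$ with $J(z)\ne0$, the number $\delta=|J(z)|$ has the following property:*

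> $(*)$ *for each $w\in V$ with $|w-f(z)|\le\delta^2$ there is $z'\in W$ with $f^2(z')=f(w)$ and $|z'-z|\le|w-f(z)|/\delta$.*

*Proof.* Let $j=\dim W$ and let $s$ be the common rank. Choose $\sigma\notin I(W)$ vanishing on the singular set of $W$ and on the other components of $V$. Stack the Jacobian matrices of $f^2$ and of generators of $I(W)$, and choose a minor $\chi\notin I(W)$ of size $N-j+s$. Put $J_0=\varphi\,\sigma\,(\sigma\circ f)\,\chi$. By stability, $J_0\notin I(W)$.

Fix small compact representatives of $V$ and $W$, and let $z$ range over the part of $W$ in a smaller closed ball. Suppose $J_0(z)\ne0$. Near $z$ and near $f(z)$, the set $V$ equ $W$ and is a manifold. The rank of $f^2|_W$ at $z$ is $s$, so $f|_W$ has its maximal rank $s$ at $f(z)$.

By the constant rank theorem, $f$ maps a neighbourhood of $f(z)$ in $W$ onto an $s$-dimensional manifold, and $f^2|_W$ is a submersion into that manifold at $z$. Thus $(*)$ holds, with one positive $\delta$, at all points of $W$ near $z$.

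Property $(*)$ is preserved when $\delta$ decreases. Let $\theta(t)$ be the supremum of the $\delta\le1$ that work for all $z$ with $|J_0(z)|\ge t$. It is positive by compactness, and it is definable. By Lemma 2.1, a high power $J$ of $J_0$ has the required property. □

In this setting, shrink $B$ so that the lemma applies on it, $|J|\le1/e$ on it, and $J/\varphi$ is bounded on it. Shrinking $B$ only increases $M_k$. Take a chart $\gamma:D_8\to W\cap B$ at a regular point of the irreducible component of $W\cap B$ through $0$, and put

$$G_k=f^k\circ\gamma,\qquad \omega_k(\psi)=-\log\sup_{D_2}|\psi\circ G_k|,\qquad S_k=\sum_{i=0}^k\omega_i(J).$$

For each $\psi\in\mathcal O$, the number $\omega_k(\psi)$ is defined for large $k$. Stability and the identity theorem show that $S_k$ is finite. Moreover,

$$S_k\ge k+1,\qquad M_k(\varphi,B)\le S_k+O(1).\tag{2.2}$$

**Lemma 2.6.** *There are constants $b$ and $C$ with the following properties.*

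1) *Let $k\ge1$, $\xi\in D_2$ and $T\ge\sum_{i<k}\log(1/|J(G_i(\xi))|)$. If $w\in V$ and $|w-G_k(\xi)|\le e^{-bT}$, then*
$$f(w)=G_{k+1}(\xi')\quad\text{for some }\xi'\text{ with}\quad|\xi'-\xi|\le e^{bT}|w-G_k(\xi)|.$$
2) *$S_{k+1}\le CS_k$ for all $k$.*

*Proof.* 1) Take $b\ge2$ and put $w_k=w$. Apply Lemma 2.5 successively at $G_{k-1}(\xi),\dots,G_0(\xi)$. This gives points $w_i\in W$ with $f^2(w_i)=f(w_{i+1})$ and

$$|w_i-G_i(\xi)|\le|w-G_k(\xi)|\prod_{m=i}^{k-1}|J(G_m(\xi))|^{-1}.$$

For $i\ge1$ the right side is at most $|J(G_{i-1}(\xi))|^2$, so every application is legitimate. We obtain $f^{k+1}(w_0)=f(w)$ and $|w_0-\gamma(\xi)|\le e^T|w-G_k(\xi)|$. Since $T\ge1$ and $\gamma$ is a chart, the assertion follows for large $b$.

2) By Lemma 2.2, there is $\xi\in D_1$ for which 1) applies with $T=C'S_k$. Put $\delta=e^{-bT}$. The points $\xi'$ given by 1) lie in $D_2$. Hence $|J\circ f|\le e^{-\omega_{k+1}(J)}$ at all points of $W$ within distance $\delta$ of $G_k(\xi)$.

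On the other hand, the zeros of $J\circ f$ are nowhere dense in $W$ near $0$. The function

$$t\longmapsto\inf_{z\in W\cap\overline B}\ \sup\{|J(f(w))|:w\in W,\ |w-z|<t\}$$

is therefore positive, nondecreasing and definable. It is at least $t^a$ on $(0,1/e]$, for some $a$. Thus $\omega_{k+1}(J)\le abC'S_k$ for $k\ge1$. □

**Theorem 2.7.** *Let $\varphi\in\mathfrak m$ and $\beta=\limsup M_k(\varphi,B)^{1/k}$.*

1) *If no $\varphi\circ f^k$ vanishes identically, then $\beta<\infty$.*
2) *If $\varphi\notin I(V_\lambda)$, then $\beta\le\lambda$.*

*Proof.* Since $M_k$ is nondecreasing, we may replace $f$ by an iterate. On a stable germ the generic ranks of the iterates are nonincreasing, so this also lets us meet the rank condition of Lemma 2.5.

1) The germs $\psi$ such that $\psi\circ f^k=0$ for some $k$ form a prime ideal. Its zero set $W$ is stable. Apply (2.2) and Lemma 2.6 with $V=W$.

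2) Let $V=V_\lambda$, and let $W$ be a component on which $\varphi$ does not vanish identically. After passing to an iterate, Lemmas 2.5 and 2.6 apply and (2.1) holds with $l=1$. Suppose that $\beta>\lambda$. Decreasing $\mu$ if necessary, choose $\nu$ with

$$\lambda<\mu<\nu<\limsup S_k^{1/k}.$$

We shall construct a $\lambda$-attracting germ on which $J$ vanishes. This is impossible, because such a germ contains $V_\lambda\supset W$.

*Step 1: record times.* Call $K\ge1$ a record if

$$S_i\le\nu^{i-K}S_K,\qquad 0\le i\le K.\tag{2.3}$$

The running maximum of $\log(S_k/\nu^k)$ increases only at records, and by Lemma 2.6 each increase is bounded. It grows at least linearly along a subsequence. Hence the records have positive upper density. At a record, $\omega_K(J)\ge(1-1/\nu)S_K$.

For a set $E$ of records with positive upper density, let

$$\mathfrak a(E)=\Big\{\psi\in\mathcal O:\ \liminf_{k\in E,\ k\to\infty}\omega_k(\psi)/S_k>0\Big\}.$$

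This is a proper ideal containing $J$, and it grows when $E$ shrinks. Choose $E$ so that $\mathfrak a=\mathfrak a(E)$ is maximal among these ideals. Fix generators $\psi_1,\dots,\psi_s$ of $\mathfrak a$, and $\varepsilon\in(0,1]$ such that $\omega_k(\psi_m)\ge\varepsilon S_k$ for all $m$ and all large $k\in E$.

There are arbitrarily large $l$ for which $E_l=\{k\in E:k+l\in E\}$ has positive upper density. Otherwise, arbitrarily many widely spaced translates of $E$ would be pairwise disjoint up to sets of density zero, and their union would have upper density greater than one. For each such $l$, maximality gives

$$\mathfrak a(E_l)=\mathfrak a.\tag{2.4}$$

*Step 2: lower bounds for $J$.* Let $K$ be a record, and put $\Lambda_i=\mu^{i-K}S_K$. By (2.3) and $\mu<\nu$,

$$\sum_{i=0}^K\lceil\mu^{K-i}\rceil\,\omega_i(J)=O(S_K).$$

Apply Lemma 2.2 1) to each $J\circ G_i$, and then Lemma 2.2 2) to $h=\prod_{i\le K}(J\circ G_i)^{\lceil\mu^{K-i}\rceil}$. We obtain a constant $C_1\ge1$, independent of $K$, and a set $X_K\subset D_1$ of at least half its measure, such that

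$$\log\frac1{|J(G_i(\eta))|}\le C_1\Lambda_i\quad(0\le i\le K)\qquad\text{if }\xi\in X_K,\ |\eta-\xi|<\frac1{C_1S_K}.\tag{2.5}$$

At such a point $\eta$, Lemma 2.6 1) applies at each time $1\le i\le K$ with $T=C_2\Lambda_i$, where $C_2=C_1/(\mu-1)$. Put

$$A=\mu(bC_2+1),\qquad\delta_i=e^{-A\Lambda_i}.$$

Then $\delta_i=\delta_{i-1}^\mu$ and $\delta_{i-1}=e^{-(bC_2+1)\Lambda_i}$.

*Step 3: shadowing.* Fix $l$ as in (2.4). Let $k\in E_l$ be large, let $K=k+l$, and let $\xi\in X_K$. Take any $y\in\mathbb C^N$ with $|y-G_k(\xi)|\le\delta_k$, and put $y_i=f^{i-k}(y)$. By (2.1), $\operatorname{dist}(y_i,V)\le\delta_i$ for $k\le i\le K$.

We claim that for $k<i\le K$ there is $\xi_i$ with

$$|y_i-G_i(\xi_i)|\le\delta_{i-1},\qquad|\xi_i-\xi|\le2(i-k)e^{-\Lambda_k}.\tag{2.6}$$

For $i=k+1$, take $\xi_i=\xi$. Suppose that (2.6) holds for some $i<K$. Since $l$ is fixed and $\Lambda_k=\mu^{-l}S_K$, the point $\xi_i$ lies in the ball of (2.5) when $k$ is large. Choose $w\in V$ with $|w-y_i|\le\delta_i$. Then

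$$|w-G_i(\xi_i)|\le2\delta_{i-1}\le e^{-bC_2\Lambda_i}.$$

Lemma 2.6 gives $\xi_{i+1}$ with $G_{i+1}(\xi_{i+1})=f(w)$ and $|\xi_{i+1}-\xi_i|\le2e^{-\Lambda_i}$. As $|y_{i+1}-f(w)|\le\delta_i$, the claim follows.

*Step 4: a new attracting germ.* We have $K\in E$, $\xi_K\in D_2$ and $\delta_{K-1}\le e^{-S_K}$. Hence (2.6) gives

$$|\psi_m(f^l(y))|=O(e^{-\varepsilon S_K})$$

on the whole ball of $\mathbb C^N$ with centre $G_k(\xi)$ and radius $\exp(-A\mu^{-l}S_K)$. By Cauchy's estimates,

$$|\partial^\alpha(\psi_m\circ f^l)(G_k(\xi))|=O(e^{-\varepsilon S_K/2})\qquad\text{for }|\alpha|\le\frac{\varepsilon\mu^l}{2A},$$

uniformly in $\xi\in X_K$ and $k$.

The set $X_K$ has at least half the measure of $D_1$. Lemma 2.2 1), applied after division by a constant, therefore gives $\omega_k(\partial^\alpha(\psi_m\circ f^l))\ge cS_k-O(1)$ with $c>0$. By (2.4), all these derivatives belong to $\mathfrak a$.

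They thus vanish on the zero set $Z$ of $\mathfrak a$. Lemma 2.1 and Taylor's formula give, near $0$,

$$\operatorname{dist}(f^l(y),Z)^\kappa\le\max_m|\psi_m(f^l(y))|\le C_l\operatorname{dist}(y,Z)^{\varepsilon\mu^l/(2A)}.$$

The numbers $\kappa,\varepsilon,A$ do not depend on $l$, which can be arbitrarily large. Since $\mu>\lambda$, the germ $Z$ is $\lambda$-attracting. But $J\in\mathfrak a$ vanishes on $Z$, which is the required contradiction. □

## 3. RATE OF CONVERGENCE OF ANALYTIC ITERATIONS

**Theorem 3.1.** *Assume A). There is a neighbourhood $U$ of $0$ in $\mathbb R^N$ such that, for every $\varphi\in\mathfrak m$:*

1) *the limit $\rho(\varphi)=\lim_{k\to\infty}\big(\operatorname{ord}(\varphi\circ f^k)\big)^{1/k}$ exists in $[1,\infty]$;*
2) *it is infinite if and only if some $\varphi\circ f^k$ vanishes identically;*
3) *if it is finite, then $\varphi(z_k)$ has exact r-order $\rho(\varphi)$ for almost every $z_0\in U$.*

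*Moreover, for every $\lambda\ge1$,*

$$I(V_\lambda)=\{\varphi\in\mathfrak m:\rho(\varphi)>\lambda\}.\tag{3.1}$$

*Proof.* Take a polydisc $\Pi$ about $0$ with $2\Pi\subset B_0$, a ball $B\subset\Pi$ about $0$, and $U=\Pi\cap\mathbb R^N$. Write $d_k=d_k(\varphi)$ and $M_k=M_k(\varphi,B)$. For large $k$, the function $\varphi\circ f^k$ is holomorphic and bounded by $1$ on $2\Pi$. The Schwarz lemma gives

$$|\varphi\circ f^k|\le2^{-d_k}\quad\text{on }\Pi.\tag{3.2}$$

Thus $M_k\ge d_k\log2$. Put $\alpha=\liminf d_k^{1/k}$ and $\beta=\limsup M_k^{1/k}$, so that $1\le\alpha\le\beta$.

If $\varphi\in I(V_\lambda)$, then (2.1) gives $\varphi(f^k(y))=O(|y|^{\mu^k})$ for the multiples $k$ of $l$. Since $d_k$ is nondecreasing, $\alpha\ge\mu>\lambda$. If $\varphi\notin I(V_\lambda)$, then $\beta\le\lambda$ by Theorem 2.7.

So no $\lambda$ lies strictly between $\alpha$ and $\beta$. Consequently $d_k^{1/k}$ and $M_k^{1/k}$ converge to the same limit, and (3.1) holds. Assertion 2) follows from Theorem 2.7 1).

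When the limit is finite, Lemma 2.2 3) gives $\int_U\log(1/|\varphi\circ f^k|)\le CM_k$. By Markov's inequality and the Borel–Cantelli lemma, almost every $z_0\in U$ satisfies

$$d_k\log2\le-\log|\varphi(z_k)|\le k^2M_k$$

for all large $k$. Taking $k$-th roots proves 3). □

Put $\rho=0$ on the units of $\mathcal O$. The definition of $\rho$ gives

$$\rho(\varphi\psi)=\max\{\rho(\varphi),\rho(\psi)\},\qquad\rho(\varphi+\psi)\ge\min\{\rho(\varphi),\rho(\psi)\},\qquad\rho(\varphi\circ f)=\rho(\varphi).$$

For $\lambda\ge1$, the sets $\{\rho\ge\lambda\}$ and $\{\rho>\lambda\}$ are therefore prime ideals. Since $\dim\mathcal O=N$, the function $\rho$ takes at most $N$ finite values on $\mathfrak m$.

Its smallest value $\rho_0$ on $\mathfrak m$ is attained at a coordinate function. If no iterate of $f$ vanishes identically, then $\rho_0$ is finite, and $z_k$ has exact r-order $\rho_0$ for almost every $z_0\in U$.

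## 4. ALGEBRAICITY OF THE CONVERGENCE ORDERS

Fix a finite value $\lambda>1$ of $\rho$, and put $\mathfrak p=\{\rho\ge\lambda\}$ and $\mathfrak q=\{\rho>\lambda\}$. The localization $R=\mathcal O_{\mathfrak p}$ is an excellent regular local ring. Let $\mathfrak n$ be its maximal ideal and $d$ its dimension. Composition with $f$ extends to a ring endomorphism $T$ of $R$ with $T\mathfrak n\subset\mathfrak n$.

The $\mathfrak n$-adic order $\operatorname{ord}_{\mathfrak n}\psi$ is the least $|\alpha|$ for which $\partial^\alpha\psi$ is a unit of $R$. This is the Zariski–Nagata criterion. It holds because a regular system of parameters of $R$ has a $d\times d$ Jacobian minor that is a unit. Put

$$c_k=\min_{\psi\in\mathfrak n}\operatorname{ord}_{\mathfrak n}T^k\psi .$$

**Lemma 4.1.** *We have $\lim c_k^{1/k}=\sup c_k^{1/k}=\lambda$.*

*Proof.* The limit exists and equals the supremum because $c_{k+l}\ge c_kc_l$. If $\rho(\varphi)=\lambda$, then $c_k\le d_k(\varphi)$, so the limit is at most $\lambda$.

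For $\lambda'<\lambda$ close to $\lambda$, (3.1) gives $\mathfrak p=I(V_{\lambda'})$. By (2.1), there is $l$ such that every $\psi\circ f^l$ with $\psi\in\mathfrak p$ vanishes to order greater than $(\lambda')^l$ along $V_{\lambda'}$. Hence $c_l>(\lambda')^l$. □

Let $\mathcal V$ be the set of functions $v:R\to[0,\infty]$ with $v(0)=\infty$, $v(1)=0$ and

$$v(\psi\chi)=v(\psi)+v(\chi),\qquad v(\psi+\chi)\ge\min\{v(\psi),v(\chi)\},\qquad v(\mathfrak n)=1.$$

The value of $v$ on a subset of $R$ means its minimum there. The set $\mathcal V$ is compact for pointwise convergence, and $v\ge\operatorname{ord}_{\mathfrak n}$ for all $v\in\mathcal V$.

Let $\mathcal V^\circ\subset\mathcal V$ consist of the valuations, that is, of the $v$ that are finite on $R\setminus\{0\}$. Let $\Gamma_v$ be the group generated by the finite values of $v$.

**Lemma 4.2.** [13, Sections 3–4] *Let $\mathfrak b_1,\dots,\mathfrak b_s$ be $\mathfrak n$-primary ideals. There are a compact polyhedron $\Delta\subset\mathcal V^\circ$ and a continuous retraction $P:\mathcal V^\circ\to\Delta$ such that:*

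1) *$Pv\le v$, and $(Pv)(\mathfrak b_i)=v(\mathfrak b_i)$ for all $i$;*
2) *$\Gamma_{Pv}$ is a finitely generated subgroup of $\Gamma_v$;*
3) *the vectors $(v(\mathfrak b_i))_{i\le s}$, for $v\in\mathcal V^\circ$, lie in a finite union of linear subspaces of dimension at most $d$.*

Here $\Delta$ is the dual complex of a log resolution of $\mathfrak n\mathfrak b_1\cdots\mathfrak b_s$. The valuation $Pv$ is the monomial valuation whose weights are the values of $v$ on local equations of the at most $d$ divisors through its centre. These weights generate $\Gamma_{Pv}$, and on each simplex the numbers $v(\mathfrak b_i)$ are linear in them.

The next construction is modelled on Berkovich's contraction of a polydisc [2]. For $v\in\mathcal V$ and $1\le t<\infty$, put

$$v_t(\psi)=\min_\alpha\{v(\partial^\alpha\psi)+t|\alpha|\},\qquad v_\infty=v.$$

**Lemma 4.3.** *The map $(v,t)\mapsto v_t$ is continuous on $\mathcal V\times[1,\infty]$. For finite $t$,*

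$$v_t\in\mathcal V^\circ,\qquad\min\{v,t\}\le v_t\le v,\qquad v_t\le t\operatorname{ord}_{\mathfrak n}.$$

*If $t$ is an integer, then $\Gamma_{v_t}\subset\Gamma_v$. The polyhedron $\Delta$ of Lemma 4.2 is contractible.*

*Proof.* The Taylor map $\psi\mapsto\sum\partial^\alpha\psi\,h^\alpha/\alpha!$ is a ring homomorphism from $R$ to $R[[h_1,\dots,h_N]]$. The function $v_t$ is its composition with the Gauss extension of $v$ that gives each $h_i$ the value $t$. So $v_t$ satisfies the product and sum rules.

The inequalities follow from the definition and the Zariski–Nagata criterion, and they give $v_t(\mathfrak n)=1$. For $\psi\ne0$, only the terms with $|\alpha|\le\operatorname{ord}_{\mathfrak n}\psi$ matter, which proves continuity. The inclusion of groups holds because $1\in\Gamma_v$.

Finally, $v_1=\operatorname{ord}_{\mathfrak n}$ for every $v$. Hence $(v,t)\mapsto P(v_t)$ is a homotopy on $\Delta$ between a constant map and the identity. □

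**Theorem 4.4.** *Assume A). The distinct finite values of $\rho$ on $\mathfrak m$ are algebraic integers, and the sum of their degrees is at most $N$.*

*If $1<\rho_0<\infty$, there are an integer $L$ and a valuation $v$ on $\mathcal O$ such that*

$$\operatorname{ord}\le v\le L\operatorname{ord},\qquad v\big((\partial^\alpha\psi)\circ f\big)\ge\rho_0\big(v(\psi)-L|\alpha|\big)\tag{4.1}$$

*for all $\psi$ and $\alpha$. Moreover, $\rho_0^k/L\le\operatorname{ord}f^k\le\rho_0^k$ for all $k$.*

*Proof.* Let $\lambda>1$ be a finite value, with the notation above.

*Step 1: an approximate eigenvalue.* Choose integers $K\ge d$ and $L>K\lambda^K$. Apply Lemma 4.2 to the ideals

$$(T^i\mathfrak n)R+\mathfrak n^L,\qquad(T^i\mathfrak q)R+\mathfrak n^L,\qquad0\le i\le K.\tag{4.2}$$

For $v\in\Delta$, put $\tau=v(T\mathfrak n)\in[1,\infty)$ and $u=(v\circ T)/\tau\in\mathcal V$. The map $v\mapsto P(u_L)$ is a continuous self-map of a contractible compact polyhedron. By the Lefschetz theorem it has a fixed point, which we now call $v$. Then

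$$v\le u_L\le u,\qquad v\le L\operatorname{ord}_{\mathfrak n}.\tag{4.3}$$

In particular $v\circ T\ge\tau v$. Hence $\tau^k\le v(T^k\mathfrak n)\le Lc_k$ for all $k$, and so $\tau\le\lambda$.

Next, $\Gamma_v\subset\Gamma_u\subset\tau^{-1}\Gamma_v$. Multiplication by $\tau$ thus preserves the nonzero finitely generated group $\Gamma_v\subset\mathbb R$. It follows that $\tau$ is an algebraic integer.

By Lemmas 4.2 and 4.3, $v$ and $u$ agree on the ideals (4.2). So, for $\mathfrak a=\mathfrak n$ or $\mathfrak a=\mathfrak q$,

$$\min\{v(T^i\mathfrak a),L\}=\min\{v(T^{i+1}\mathfrak a)/\tau,L\},\qquad0\le i\le K.$$

Since $K\tau^K<L$, induction gives

$$v(\mathfrak a)\le K\quad\Longrightarrow\quad v(T^i\mathfrak a)=\tau^iv(\mathfrak a)\quad(0\le i\le K).\tag{4.4}$$

Taking $\mathfrak a=\mathfrak n$, we obtain $c_K^{1/K}\le\tau\le\lambda$. Therefore $\tau\to\lambda$ as $K\to\infty$.

*Step 2: the approximation is eventually exact.* Fix an integer $L_0>\lambda^d$, and consider the ideals $(T^i\mathfrak n)R+\mathfrak n^{L_0}$ for $0\le i\le d$. They do not depend on $K$. By (4.4), the values of $v$ on them form the vector $(1,\tau,\dots,\tau^d)$.

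By Lemma 4.2 3), this vector lies in a fixed finite union of hyperplanes of $\mathbb R^{d+1}$. Each hyperplane contains it for at most $d$ values of $\tau$. So $\tau$ ranges over a finite set, and $\tau=\lambda$ for all large $K$. Hence $\lambda$ is an algebraic integer.

When $\lambda=\rho_0$, we have $R=\mathcal O$ and $c_k=\operatorname{ord}f^k$. Then (4.3) gives (4.1), and the bounds on $c_k$ follow from Step 1 and Lemma 4.1.

*Step 3: the degree.* We have $\mathfrak q=I(V_\lambda)$. By (2.1), there are $\mu>\lambda$ and arbitrarily large $K$ with

$$v(T^K\mathfrak q)\ge\operatorname{ord}_{\mathfrak n}(T^K\mathfrak q)\ge\mu^K>K\lambda^K.$$

For these $K$, (4.4) forces $v(\mathfrak q)>K$. A cluster point $v^*\in\mathcal V$ of the corresponding fixed points satisfies

$$v^*(\mathfrak q)=\infty,\qquad v^*(T^i\mathfrak n)=\lambda^i\quad(i\ge0).$$

So $v^*$ defines a valuation centred at the maximal ideal of a domain that is a quotient of $R/\mathfrak qR$. By Abhyankar's inequality [1], the rational rank of its value group is at most the dimension of that domain. The group contains all powers of $\lambda$, whence

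$$\deg\lambda\le\dim R/\mathfrak qR\le\operatorname{ht}\mathfrak p-\operatorname{ht}\mathfrak q .$$

If $\lambda=1$ is a value of $\rho$, the same bound holds trivially. Summing over the finite values of $\rho$, the heights telescope, and the total is at most $N$. □

## 5. RATE OF CONVERGENCE OF EXACT AND INEXACT CHORD METHODS

Assume C1)–C3), and translate so that $x^*=0$. With $z_k=(x_k,x_{k+1})$, method (1.1) is the iteration of

$$f(x,y)=(y,g(x,y)),\qquad g(x,y)=y-[x,y;F]^{-1}F(y)=x-[x,y;F]^{-1}F(x).$$

The analytic map $g$ vanishes when $x=0$ and when $y=0$, so

$$|g(x,y)|\le C|x||y|.\tag{5.1}$$

Hence $f'(0)$ is nilpotent, and A) holds with $N=2n$.

**Theorem 5.1.** *Assume C1)–C3). There is a neighbourhood $U$ of $(x^*,x^*)$ for which one of the following holds for the method (1.1).*

1) *There is $k_0$ such that $x_k=x^*$ for all $k\ge k_0$ and all starting pairs in $U$.*
2) *There is an algebraic integer $\rho\ge\frac{1+\sqrt5}2$, of degree at most $2n$, such that $x_k-x^*$ has r-order at least $\rho$ for every starting pair in $U$, and exact r-order $\rho$ for almost every one.*

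*Moreover, each component $i$ satisfies one of the following.*

- *It equals $x_i^*$ from some fixed index on, for all starting pairs in $U$.*
- *There is an algebraic integer $\rho_i$ such that, for almost every starting pair in $U$, the numbers $x_{k,i}-x_i^*$ and $x_{k+1,i}-x_{k,i}$ never vanish and have exact r-order $\rho_i$.*

*In case 2), $\rho=\min\rho_i$, and the degrees of the distinct $\rho_i$ add up to at most $2n$.*

*Proof.* Case 1) occurs when an iterate of $f$ vanishes identically. Otherwise let $\rho=\rho_0$. By (5.1), the orders of vanishing of the $x_k$, as functions of $(x_0,x_1)$, are at least the Fibonacci numbers. Thus $\rho\ge\frac{1+\sqrt5}2$.

Theorems 3.1 and 4.4, applied to the coordinates, give the assertions about almost every pair and about the degrees. The bound $\operatorname{ord}f^k\ge\rho^k/L$ and (3.2) give r-order at least $\rho$ for every pair.

It remains to treat the differences. Let $\varphi(x,y)=x_i$ and $\psi=\varphi\circ f-\varphi$. Then $d_k(\psi)\ge d_k(\varphi)$. The uniformly convergent series $\varphi\circ f^k=-\sum_{m\ge k}\psi\circ f^m$ gives the reverse inequality, so $\rho(\psi)=\rho(\varphi)$. When this number is finite, all the functions $\varphi\circ f^k$ and $\psi\circ f^k$ are nonzero, and their zero sets in $U$ have measure zero. □

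*Remark 5.2.* This describes the difficulty noted in [3]. If the iteration is continued in exact arithmetic, a denominator in (1.2) vanishes either for every starting pair in $U$ or for almost none. In the latter case, for almost every pair,

$$\frac{\log|x_{k+1,i}-x_{k,i}|}{\log\|x_k-x^*\|}=\Big(\frac{\rho_i}\rho+o(1)\Big)^k.$$

So whether a component has a higher order than the error is a property of the system and of the divided difference, and does not depend on a typical starting pair. □

**Theorem 5.3.** *Assume C1)–C3) and case 2) of Theorem 5.1. For $p>1$, the following are equivalent:*

1) *$p\le\rho$;*
2) *for every sequence (1.3) converging to $x^*$, the errors $x_k-x^*$ have r-order at least $p$ if and only if the residuals $r_k$ do.*

*Proof.* If $p>\rho$, then 2) fails for $r_k=0$ and almost every starting pair in $U$.

Let $p\le\rho$. From (1.3), $\|r_k\|\le C(\|x_k-x^*\|+\|x_{k+1}-x^*\|)$ for large $k$, which gives one implication. For the other, we construct a measure of the error in which the order $\rho$ is attained at every step.

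Let $v$ and $L$ be as in (4.1), and let $a$ be the radius of $B_0$. For $z\in B_0$, define

$$Q(z)=\sup|\psi(z)|^{1/v(\psi)},$$

where $\psi$ ranges over the nonzero holomorphic functions on $B_0$ with $|\psi|\le1$ and $\psi(0)=0$. Linear functions and the Schwarz lemma give

$$|z|/a\le Q(z)\le(|z|/a)^{1/L}.\tag{5.2}$$

Every nonzero holomorphic $\chi$ on $B_0$ with $|\chi|\le1$ satisfies $|\chi(z)|\le Q(z)^{v(\chi)}$.

By Cauchy's estimates, there is $C_0$ such that $|\partial^\alpha\psi|/\alpha!\le C_0^{|\alpha|}$ on $qB_0\supset f(B_0)$, for all $\psi$ as above. Suppose that $0<s\le1$, that $Q(z)\le s$, and that $\epsilon\in\mathbb C^N$ is small, with $2C_0\max_i|\epsilon_i|\le s^{\rho L}$. By (4.1),

$$\frac{|(\partial^\alpha\psi)(f(z))|}{\alpha!}\,|\epsilon^\alpha|\le C_0^{|\alpha|}s^{\rho(v(\psi)-L|\alpha|)}|\epsilon^\alpha|\le2^{-|\alpha|}s^{\rho v(\psi)}.$$

Summing the Taylor series gives $|\psi(f(z)+\epsilon)|\le2^Ns^{\rho v(\psi)}$. Since $v(\psi)\ge1$, we conclude that, for small $z$ and $\epsilon$,

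$$Q(f(z)+\epsilon)\le C\max\{Q(z)^\rho,|\epsilon|^{1/L}\}.\tag{5.3}$$

For the inexact method, $z_{k+1}=f(z_k)+\epsilon_k$ with $|\epsilon_k|=O(\|r_{k+1}\|)$. Suppose that $r_k$ has r-order at least $p$, and let $t_k=-\log Q(z_k)$. By (5.2), $t_k\to\infty$. By (5.3), there are $c,C'>0$ such that, for large $k$,

$$t_{k+1}\ge\min\{\rho t_k,\ cp^k\}-C'.$$

The numbers $t_k'=t_k-C'/(\rho-1)$ are eventually positive and satisfy $t_{k+1}'\ge\min\{pt_k',\ cp^k/2\}$. Hence $\liminf t_k/p^k>0$. By (5.2), the errors have r-order at least $p$. □

*Remark 5.4.* The degree $2n$ is attained for $n=2$. Take $F(u,w)=(u-w^2,\ w-u^3)$ with the divided difference (1.2). The chord method becomes

$$u_{k+1}-(w_{k-1}+w_k)w_{k+1}=-w_{k-1}w_k,$$

$$w_{k+1}-(u_{k-1}^2+u_{k-1}u_k+u_k^2)u_{k+1}=-u_{k-1}u_k(u_{k-1}+u_k).$$

Let $a_k$ and $b_k$ be the orders of vanishing of $u_k$ and $w_k$. They equal $1$ for $k=0,1$. By induction they then increase strictly and satisfy

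$$a_{k+1}=b_k+b_{k-1},\qquad b_{k+1}=a_k+2a_{k-1}.$$

So $\rho=1.8084\ldots$ is the positive root of the irreducible polynomial $t^4-t^2-3t-2$.

Distinct component orders also occur. For $F(u,w)=(u+u^2,\ w+w^4)$ they are $\frac{1+\sqrt5}2$ and $\frac{1+\sqrt{13}}2$, whose degrees again add up to $2n$. □

*Remark 5.5.* Under C1) and C2), Theorems 3.1 and 4.4 apply to Newton's method with $N=n$. Unless it terminates in a fixed number of steps from all nearby points, it has the same exact r-order from almost all of them, and this order is an algebraic integer of degree at most $n$. □

*Remark 5.6.* Theorem 3.1 has no analogue for q-orders. For $f(u,w)=(w^2,u^3)$ we have $f^2(u,w)=(u^6,w^6)$, so $\rho_0=\sqrt6$. In the maximum norm, however, $\log\|z_{k+1}\|/\log\|z_k\|$ alternates between two distinct values for almost every small $z_0$. The exceptional null set cannot be removed either: for $f(u,w)=(u^2,w^3)$ we have $\rho_0=2$, while the nonzero orbits on $u=0$ have exact r-order $3$. □
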